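\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[]{Uniqueness and selection of equilibria for time-inconsistent stopping problems with noisy payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study infinite-horizon stopping under a continuously differentiable, log sub-additive discount function, with closed stopping regions as strategies. Even a two-state Markov chain can then have several strong equilibria. We show that, for any Feller process and any bounded continuous payoff, adding an independent Brownian noise of any positive size to the payoff, and truncating the sum to an interval $[0,M]$, leaves exactly one weak equilibrium. For a finite Markov chain, its stopping boundary converges as the noise vanishes. For positive payoffs, apart from finitely many additive shifts, the limit is a strong equilibrium of the chain, and is the only one that persists under every smooth perturbation of the payoff by the noise. This \emph{robust equilibrium} need not be an optimal mild equilibrium. When the chain is reversible and the discounting is pseudo-exponential, it minimizes an explicit potential among the weak equilibria.
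\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $Z$ be a conservative Feller process on a locally compact separable metric space $E$, and consider the stopping problem
\begin{equation}\label{P}
\sup_\tau \E_z[\delta(\tau)g(Z_\tau)].
\end{equation}
Here $g\ge0$ is bounded and continuous, $\delta$ is a discount function, and nothing is received on $\{\tau=\infty\}$. Unless $\delta$ is exponential, the selves of an agent at different dates may disagree about when to stop. Following \cite{Strotz}, one looks for a rule from which no self wishes to deviate.

Throughout, a stopping region is a closed set $A\subset E$. We write
\[
\tau_A:=\inf\{t\ge0:Z_t\in A\},\quad \tau_A^\eps:=\inf\{t\ge\eps:Z_t\in A\},\quad J(z,A):=\E_z[\delta(\tau_A)g(Z_{\tau_A})],
\]
and $J^g$ when the payoff has to be specified. The next four notions come from \cite{HN}, \cite{HZ}, \cite{CL} and \cite{BZZ}, respectively. We use the formulation of Bayraktar, Zhang and Zhou \cite{BZZ}.

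\begin{defn}
A stopping region $A$ is a mild equilibrium if $J(\cdot,A)\ge g$. A mild equilibrium $A$ is optimal if $J(\cdot,A)\ge J(\cdot,B)$ for every mild equilibrium $B$. It is a weak equilibrium if
\begin{equation}\label{weak}
\liminf_{\eps\searrow0}\frac{g(z)-\E_z[\delta(\tau_A^\eps)g(Z_{\tau_A^\eps})]}{\eps}\ge0,\qquad\forall z\in A.
\end{equation}
It is a strong equilibrium if, for each $z\in A$, the numerator in \eqref{weak} is nonnegative for all small $\eps>0$.
\end{defn}

For Markov chains and log sub-additive $\delta$, it is proved in \cite{BZZ} that
\[
\text{optimal mild}\subsetneqq\text{strong}\subsetneqq\text{weak}\subsetneqq\text{mild}.
\]
These relations were extended, under further conditions, to one-dimensional diffusions in \cite{BWZ}. In higher dimensions, optimal mild equilibria are constructed in \cite{HW}, and weak equilibria on a finite horizon in \cite{WZ}.

The first strict inclusion leaves a basic question open. The two-state chain in \cite[Section 4]{BZZ} has two strong equilibria on an open set of parameters, so even the strongest notion does not determine what the agent does. The usual answer is to choose the optimal equilibrium, which presumes that the selves manage to coordinate on it. We ask instead which equilibrium survives when the payoff is subject to small shocks.

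Let $X$ be a continuous-time Markov chain on a finite set $\X$, with payoff $f:\X\to(0,\infty)$. Fix a volatility $v:\X\to(0,\infty)$, for instance $v\equiv1$. With $W$ a Brownian motion independent of $X$, set
\begin{equation}\label{noise}
Y^\sigma_t:=y+\sigma\int_0^tv(X_s)\,dW_s,\qquad\sigma>0.
\end{equation}
A \emph{perturbation} of $f$ is a bounded continuous function $\tilde g:\X\times\R\to[0,\infty)$ that is $C^2$ in $y$ near $0$ and satisfies $\tilde g(\cdot,0)=f$. The following definition is in the spirit of Kajii and Morris \cite{KM}.

\begin{defn}
A set $S\subset\X$ is a robust equilibrium if, for every perturbation $\tilde g$ of $f$ and all sufficiently small $\sigma>0$, the problem with state $(X,Y^\sigma)$ and payoff $\tilde g$ has a weak equilibrium $A$ with $\{x:(x,0)\in A\}=S$.
\end{defn}

We obtain three results, all for a continuously differentiable, log sub-additive $\delta$.

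First, noise removes the multiplicity. Let $X$ be \emph{any} Feller process and $f$ any bounded continuous function. Add an independent Brownian noise of any positive size to $f(X)$, and truncate the sum to $[0,M]$. Then there is exactly one weak equilibrium (Theorem \ref{Unique}). The process $X$ may be multi-dimensional, degenerate or discontinuous, and many other noises are allowed.

Second, vanishing noise selects an equilibrium of the original problem. For a finite chain, apart from at most $|\X|$ additive shifts of $f$, there is exactly one robust equilibrium, and it is strong (Theorem \ref{Select}).

Third, for reversible finite chains the selection can be made explicit (Theorem \ref{Potential}). Under pseudo-exponential discounting, the robust equilibrium minimizes a difference of two Dirichlet energies among the weak equilibria. In particular it does not depend on $v$. Under any weighted discount function with finite mean rate, we find the equation for a payoff level at which a single state changes its action.

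The robust equilibrium need not be optimal. In the two-state model with hyperbolic discounting, arbitrarily small noise can reduce the optimal equilibrium value by an arbitrarily large factor. A discontinuity of the optimal value was found earlier in \cite{BWZs}, at a point of exact indifference. Here the loss occurs on an open set of parameters.

Selection by noise is a classical idea for coordination games, beginning with the global games of \cite{CvD}. Uniqueness under Brownian or random walk shocks, in population games with frictions, is proved in \cite{FP,BFP}. From those papers we borrow the idea of translating one equilibrium until it touches another. The links between selection and potentials \cite{FMP,Ui}, and between selection and fronts \cite{Hof}, are also known for other games. These results do not cover \eqref{P}. The selves act without friction, so a self on the stopping boundary is typically indifferent whatever that boundary is. Moreover, on a general state space two boundaries need not touch at any point. We therefore use an estimate in which both the gain and the errors are proportional to the expected waiting time. To our knowledge, no general uniqueness theorem or vanishing-noise selection theorem was available for \eqref{P}. We do not treat randomized strategies, and outside the setting of Theorem \ref{Potential} we do not claim that the selection is independent of $v$.

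Section 2 states and proves the three theorems. Section 3 works out the two-state model.

\section{The Main Results}

\begin{assumption}\label{A1}
The function $\delta:[0,\infty)\to[0,1]$ is continuously differentiable and nonincreasing, $\delta(0)=1$, $\delta(\infty)=0$, and $\delta(s)\delta(t)\le\delta(s+t)$ for all $s,t\ge0$.
\end{assumption}

Let $\X$ be a locally compact separable metric space, and let $Z=(X,Y)$ be a Feller process on $\X\times\R$ with transition function $P_t$. For $z=(x,y)$ and $s\in\R$, write $z+s:=(x,y+s)$.

\begin{assumption}\label{A2}
(i) The law of $(X,Y-y)$ under $\PP_{(x,y)}$ does not depend on $y$.

(ii) For every $t>0$, we have $\kappa_t(\eta):=\sup_{z,B}|P_t(z+\eta,B)-P_t(z,B)|\to0$ as $\eta\to0$, where $B$ ranges over Borel sets.

(iii) For every $z$ and $c\in\R$ there is $t>0$ with $\PP_z(Y_t>c)>0$.
\end{assumption}

\begin{remark}
Assumption \ref{A2} holds if $X$ is any Feller process and $Y$ is an independent L\'evy process that has transition densities and is not a.s.\ nonincreasing. Indeed, (ii) is then the continuity of translations in $L^1$. It also holds for a finite chain with the noise \eqref{noise}, because given $X$ the variable $Y_t^\sigma$ is Gaussian with variance at least $\sigma^2t\min v^2$.
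\end{remark}

Fix a bounded continuous $f:\X\to\R$ and a constant $M>0$. The noisy payoff is
\begin{equation}\label{g}
g(x,y):=\min\{(f(x)+y)^+,M\}.
\end{equation}
The truncation keeps the payoff nonnegative and bounded, as it is in \cite{BZZ}. Our first result is proved in Section 2.1.

\begin{thm}\label{Unique}
Let Assumptions \ref{A1} and \ref{A2} hold. The problem with payoff \eqref{g} has exactly one weak equilibrium. It is the smallest mild equilibrium and the only optimal one, and it has the form $\{(x,y):y\ge b(x)\}$ with $-f<b\le M-f$.
\end{thm}

Now let $X$ be a finite chain with generator $Q=(q_{xx'})$, and let $Y=Y^\sigma$. Denote the boundary in Theorem \ref{Unique} by $b^\sigma$. For $\theta\in\R$, regard $g_\theta:=g(\cdot,\theta)$ as a payoff for the chain alone. Note that $g_0=f$ if $0<f<M$. The next result is proved in Section 2.2.

\begin{thm}\label{Select}
Let Assumption \ref{A1} hold and let $\X$ be finite.

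(i) The limit $b:=\lim_{\sigma\searrow0}b^\sigma$ exists.

(ii) For every $\theta\notin b(\X)$, the set $\{b<\theta\}$ is a strong equilibrium of the chain with payoff $g_\theta$.

(iii) If $0<f<M$ and $0\notin b(\X)$, then $\{b<0\}$ is the unique robust equilibrium.
\end{thm}

Replacing $f$ by $f+c$ replaces $b$ by $b-c$, and $M$ is arbitrary. Hence $f+c$ has a unique robust equilibrium, which is strong, for all but at most $|\X|$ values of $c>-\min f$.

To identify this equilibrium, suppose that $X$ is reversible: $\pi_xq_{xx'}=\pi_{x'}q_{x'x}$ for some $\pi:\X\to(0,\infty)$. For $\alpha>0$, $S\subset\X$ and a payoff $h:\X\to[0,\infty)$, put
\[
\cE_\alpha(u,w):=\sum_x\pi_xu(x)\,(\alpha w-Qw)(x),\qquad w_\alpha^S(x):=\E_x[e^{-\alpha\tau_S}h(X_{\tau_S})].
\]
The form $\cE_\alpha$ is symmetric, and we write $\cE_\alpha(w):=\cE_\alpha(w,w)$. We consider weighted discount functions \cite{EWZ},
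\begin{equation}\label{weighted}
\delta(t)=\int e^{-\alpha t}\mu(d\alpha),
\end{equation}
where $\mu$ is a probability measure on $(0,\infty)$ with finite mean. They satisfy Assumption \ref{A1}. They include hyperbolic discounting and pseudo-exponential discounting,
\begin{equation}\label{pseudo}
\delta(t)=pe^{-\alpha t}+(1-p)e^{-\beta t},\qquad 0<p<1,\quad0<\alpha<\beta.
\end{equation}
The latter is the mean discount factor of the quasi-hyperbolic model in \cite{GW}. In case \eqref{pseudo}, define the potential
\[
\Phi^h(S):=p^2\cE_\alpha(w^S_\alpha)-(1-p)^2\cE_\beta(w^S_\beta).
\]
Our last result is proved in Section 2.3.

\begin{thm}\label{Potential}
Let $X$ be a reversible finite chain.

(i) Assume \eqref{pseudo} and $0<f<M$. Then $0\notin b(\X)$ if and only if $\Phi^f$ has a unique minimizer among the weak equilibria of the chain with payoff $f$. In that case, for every volatility $v$, this minimizer is the unique robust equilibrium.

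(ii) Assume \eqref{weighted}. Suppose that $x$ is the only state with $b(x)=\theta$, and let $S:=\{b<\theta\}$ and $h:=g_\theta$. Then
\begin{equation}\label{half}
\int\frac{w^S_\alpha(x)-h(x)}{\sqrt{\Lambda_\alpha}}\,\mu(d\alpha)=0,\qquad\text{where }\Lambda_\alpha:=\E_x\int_0^{\tau_S}e^{-\alpha t}\mathbf 1_{\{X_t=x\}}dt.
\end{equation}
\end{thm}

\subsection{Proof of Theorem \ref{Unique}}

Assumption \ref{A1} is in force from now on. Put $r:=-\delta'(0)$. Letting $n\to\infty$ in $\delta(t)\ge\delta(t/n)^n$ gives $\delta(t)\ge e^{-rt}$. Hence $r>0$, and for some $c_\delta>0$,
\begin{equation}\label{lin}
c_\delta(t\wedge1)\le1-\delta(t)\le rt.
\end{equation}
Let $\omega(t):=\sup_{u\le t}(\delta'+r\delta)(u)$. Then $0\le\omega\le r$ and $\omega(0+)=0$. Differentiating $e^{-ru}\delta(t-u)$ in $u$, as in \cite[(2.6)]{WZ}, gives
\begin{equation}\label{omega}
\delta(t)\le e^{-rs}\delta(t-s)+s\,\omega(t),\qquad0\le s\le t.
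\end{equation}

The auxiliary results of this subsection hold for the general problem \eqref{P}. Write $G_t:=\delta(t)g(Z_t)$ and $G_\infty:=0$. By log sub-additivity and the strong Markov property,
\begin{equation}\label{DI}
J(z,A)\ge\E_z[\delta(\rho)J(Z_\rho,A)]\qquad\text{for every stopping time }\rho\le\tau_A.
\end{equation}
Feller processes are quasi-left-continuous. Thus, if stopping times $\rho_n$ increase to $\rho$, then $Z_{\rho_n}\to Z_\rho$ a.s.\ on $\{\rho<\infty\}$, and $\E_zG_{\rho_n}\to\E_zG_\rho$.

Parts (i) and (ii) of the next lemma adapt arguments from \cite{HZ,BZZ,HW}.

\begin{lemma}\label{basic}
Let $A$ be a mild equilibrium.

(i) $J(z,A)\ge\E_zG_\rho$ for every stopping time $\rho\le\tau_A$. In particular, $J(\cdot,A)\ge J(\cdot,B)$ for every stopping region $B\supset A$.

(ii) Any intersection of mild equilibria is a mild equilibrium. In particular, every closed set is contained in a smallest mild equilibrium.

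(iii) $J(\cdot,A)$ is lower semicontinuous.
\end{lemma}

\begin{proof}
(i) follows from \eqref{DI}.

(ii) Let $A$ and $B$ be mild. Put $\rho_0=0$. Let $\rho_{n+1}$ be the first time $t\ge\rho_n$ at which $Z_t\in A$ if $n$ is even, and $Z_t\in B$ if $n$ is odd. Mildness and log sub-additivity give $\E_zG_{\rho_{n+1}}\ge\E_zG_{\rho_n}$. By quasi-left-continuity and closedness, $\rho_n\nearrow\tau_{A\cap B}$. So $A\cap B$ is mild. Likewise, if mild equilibria $A_n$ decrease to $A$, then $\tau_{A_n}\nearrow\tau_A$ and $A$ is mild. By Lindel\"of's property, every intersection of closed sets reduces to a countable one. Finally, $E$ itself is mild.

(iii) We may assume $A\ne\emptyset$. For a c\`adl\`ag path $\zeta$, let $T_\eta(\zeta):=\inf\{t:\dist(\zeta_t,A)<\eta\}$ and
\[
I_n(\zeta):=n\int_0^{1/n}\delta(T_\eta)g(\zeta_{T_\eta})\,d\eta.
\]
We claim that $I_n$ is continuous in the Skorokhod topology. Let $\zeta^i\to\zeta$. After time changes tending to the identity, we may assume that the convergence is locally uniform. Exclude the countably many $\eta$ at which the monotone map $\eta\mapsto T_\eta(\zeta)$ jumps, or which equal $\dist(\zeta_{t-},A)$ for a jump time $t$ of $\zeta$. For the other $\eta$, we have $t_i:=T_\eta(\zeta^i)\to T:=T_\eta(\zeta)$. If $T$ is a jump time, then $t_i\ge T$ eventually, since otherwise $\dist(\zeta_{T-},A)=\eta$. So $\zeta^i_{t_i}\to\zeta_T$ whenever $T<\infty$, and dominated convergence proves the claim.

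The law of a Feller process on the Skorokhod space depends weakly continuously on its starting point \cite[Theorem 4.2.5]{EK}. Thus $z\mapsto\E_zI_n(Z)$ is continuous. Since $T_\eta(Z)\nearrow\tau_A$ a.s.\ as $\eta\searrow0$, these functions converge to $J(\cdot,A)$. (This shows that $J(\cdot,A)$ is Borel for every stopping region.) By (i) they lie below $J(\cdot,A)$, which is therefore their supremum.
\end{proof}

Given a mild equilibrium $A$, call $u$ a \emph{test function for $A$} if
\[
u=\int_0^\infty\nu e^{-(\nu+r)t}P_t\phi\,dt\quad\text{for some }\nu>0\text{ and }\phi\in C_c(E)\text{ with }0\le\phi\le J(\cdot,A).
\]
Then $u\in C_0(E)$ and $(L-r)u=\nu(u-\phi)$, where $L$ is the generator of $Z$. For any stopping region $B$, \eqref{DI} gives $J(z,B)\ge\E_z[e^{-r(t\wedge\tau_B)}J(Z_{t\wedge\tau_B},B)]$. Integrate this against $\nu e^{-\nu t}dt$ and subtract it from Dynkin's formula for $u$. We get
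\begin{equation}\label{test}
u(z)-J(z,B)\le\E_z\Big[\int_0^{\tau_B}\nu e^{-(\nu+r)t}\big(\phi(Z_t)-J(Z_t,B)\big)dt+e^{-(\nu+r)\tau_B}(u-g)(Z_{\tau_B})\Big].
\end{equation}

\begin{prop}\label{char}
Let $A$ be a mild equilibrium and $V:=J(\cdot,A)$. The following are equivalent:

(a) $A$ is a weak equilibrium;

(b) $u\le V$ for every test function $u$ for $A$;

(c) $e^{-rt}P_tV\le V$ for all $t\ge0$.

\noindent In this case $\E_z[e^{-r\rho}V(Z_\rho)]\le V(z)$ for every stopping time $\rho$.
\end{prop}

\begin{proof}
(a)$\Rightarrow$(b). Suppose $m:=\sup(u-V)>0$. Since $u-V$ is upper semicontinuous and $u-V\le u\in C_0(E)$, the supremum is attained at some $z$. By \eqref{test}, $m\le m\E_z[e^{-(\nu+r)\tau_A}]$, so $z\in A$. Log sub-additivity gives $\E_zG_{\tau_A^\eps}\ge e^{-r\eps}P_\eps V(z)$. Therefore
\[
\E_zG_{\tau_A^\eps}-g(z)\ge e^{-r\eps}(P_\eps u(z)-m)-(u(z)-m)=\eps\big(\nu(u-\phi)(z)+rm\big)+o(\eps).
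\]
As $(u-\phi)(z)\ge m$, this contradicts \eqref{weak}.

(b)$\Rightarrow$(c). By lower semicontinuity, $V$ is an increasing limit of nonnegative functions in $C_c(E)$. So $V\ge\int_0^\infty\nu e^{-(\nu+r)s}P_sV\,ds$. Iterate this $n$ times with $\nu=n/t$. We obtain $V\ge\int e^{-rs}P_s\phi\,\gamma_n(ds)$ for each $\phi\in C_c(E)$ with $0\le\phi\le V$, where the gamma laws $\gamma_n$ converge to the point mass at $t$. Let $n\to\infty$, and then $\phi\nearrow V$.

(c)$\Rightarrow$(a). Fix $z\in A$. As $\eps\searrow0$, the time $\tau^\eps:=\tau_A^\eps$ decreases to $\tau^+:=\inf\{t>0:Z_t\in A\}$. By \eqref{omega},
\begin{equation}\label{cond}
\E_z[G_{\tau^\eps}|\mathcal F_\eps]\le e^{-r\eps}V(Z_\eps)+\eps\|g\|_\infty\E_z[\omega(\tau^\eps)|\mathcal F_\eps].
\end{equation}
Taking expectations and letting $\eps\searrow0$ yields $\E_zG_{\tau^+}\le g(z)$. On $\{\tau^+\ge\eps\}$ we have $\tau^\eps=\tau^+$. On the complement, (c) and the strong Markov property give
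\[
\E_z[e^{-r\eps}V(Z_\eps);\tau^+<\eps]\le\E_z[e^{-r\tau^+}g(Z_{\tau^+});\tau^+<\eps]\le\E_z[G_{\tau^+};\tau^+<\eps].
\]
Using \eqref{cond} on that event, we conclude that
\[
\E_zG_{\tau^\eps}\le g(z)+\eps\|g\|_\infty\E_z[\omega(\tau^\eps);\tau^+<\eps]=g(z)+o(\eps).
\]

For the last assertion, approximate $\rho$ from above by discrete stopping times, and use Fatou's lemma and lower semicontinuity.
\end{proof}

The next lemma gives existence. Its proof is a policy improvement step, related to that of \cite{WZ}. The constraint $C$ will be needed in Section 2.2.

\begin{lemma}\label{perron}
Let $A$ be the smallest mild equilibrium containing a closed set $C$, and let $u$ be a test function for $A$. If $c\ge0$ and $u-c\le g$ on $C$, then $u-c\le J(\cdot,A)$ on $E$. In particular, the smallest mild equilibrium is weak.
\end{lemma}

\begin{proof}
Let $B:=A\cap\{u-c\le g\}\supset C$ and $m:=\sup(J(\cdot,A)-J(\cdot,B))^+$. By \eqref{test},
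\begin{equation}\label{imp}
u-c-J(\cdot,B)\le\frac{\nu m}{\nu+r}.
\end{equation}
We have $g=J(\cdot,B)$ on $B$, and $g<u-c$ on $A\setminus B$. So by \eqref{DI} and \eqref{imp},
\[
J(z,A)-J(z,B)\le\E_z\big[\delta(\tau_A)\big(g(Z_{\tau_A})-J(Z_{\tau_A},B)\big)\big]\le\frac{\nu m}{\nu+r}.
\]
Hence $m=0$ and $B$ is mild. Thus $B=A$, and \eqref{imp} is the claim. For the last statement, take $C=\emptyset$ and $c=0$, and apply Proposition \ref{char}.
\end{proof}

Subtracting a constant from the payoff makes waiting strictly more attractive.

\begin{lemma}\label{shift}
Let $\psi:E\to\R$ be continuous and $g^s:=\min\{(\psi-s)^+,M\}$. Let $A$ be a mild equilibrium for $g^0$. Then $A\supset\{\psi\ge M\}$, and for $s\ge0$,
\[
J^{g^s}(z,A)\ge g^s(z)+s\,\E_z[1-\delta(\tau_A)]\qquad\text{whenever }g^s(z)>0.
\]
In particular, $A$ is a mild equilibrium for $g^s$.
\end{lemma}

\begin{proof}
The inequality is trivial on $A$. If $z\notin A$, then $\tau_A>0$ a.s., so $g^0(z)\le J^{g^0}(z,A)<M$. If also $g^s(z)>0$, it follows that $g^0(z)=g^s(z)+s$. Since $g^s\ge g^0-s$ everywhere, we have $J^{g^s}(z,A)\ge g^0(z)-s\E_z[\delta(\tau_A)]$.
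\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Unique}}]
Let $A$ be the smallest mild equilibrium. It is optimal by Lemma \ref{basic} and weak by Lemma \ref{perron}. For $s\ge0$ put $A_s:=\{z:z+s\in A\}$. By Assumption \ref{A2} (i) and Lemma \ref{shift} with $\psi(x,y)=f(x)+y$, the region $A_s$ is mild, and
\begin{equation}\label{slack}
J(z,A_s)\ge g(z)+s\,\E_z[1-\delta(\tau_{A_s})]\qquad\text{whenever }g(z)>0.
\end{equation}
Thus $A\subset A_s$. So $A=\{y\ge b(x)\}$ with $b\le M-f$, and $A_s$ increases with $s$.

Let $B$ be any weak equilibrium. By Proposition \ref{char} and Assumption \ref{A2} (iii), $J(z,B)\ge\sup_te^{-rt}P_tg(z)>0$. Hence $B\subset\{g>0\}\subset A_M$. Taking $B=A$ shows that $b>-f$. Define
\[
s:=\inf\{s'\ge0:B\subset A_{s'}\}\le M.
\]
Since $A$ is closed, $B\subset A_s$. If $s=0$, then $B=A$.

Suppose $s>0$. Take $\eta\in(0,s/2)$ and $t\in(0,1)$. Let $A':=A_{s-\eta}$ and choose $z\in B\setminus A'$. Put
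\[
\tau:=\tau_{A'},\qquad\rho:=\tau\wedge t,\qquad\ell:=\E_z[\tau\wedge1]>0.
\]
By \eqref{slack} and \eqref{lin},
\begin{equation}\label{lower}
J(z,A')-g(z)\ge\tfrac12c_\delta s\,\ell.
\end{equation}
We now bound the same difference from above. Proposition \ref{char} and Lemma \ref{basic} (i) give
\[
g(z)=J(z,B)\ge\E_z[e^{-r\rho}J(Z_\rho,B)]\ge\E_z[e^{-r\rho}J(Z_\rho,A_s)].
\]
By \eqref{omega}, $J(z,A')\le\E_z[e^{-r\rho}J(Z_\rho,A')]+M\E_z[\rho\,\omega(\tau)]$. The function $D:=J(\cdot,A')-J(\cdot,A_s)$ is nonnegative and vanishes on $A'$. Therefore
\begin{equation}\label{upper}
J(z,A')-g(z)\le\E_z[D(Z_t);\tau>t]+M\E_z[\rho\,\omega(\tau)].
\end{equation}

Considering the cases $\tau\le\sqrt t$ and $\tau>\sqrt t$ separately, we see that
\[
\E_z[\rho\,\omega(\tau)]\le\big(\omega(\sqrt t)+r\sqrt t\big)\ell.
\]
Next, $g$ is $1$-Lipschitz in $y$, so translation invariance gives $J(z',A_s)\ge J(z'+\eta,A')-\eta$ for all $z'$. Hence, with $U:=J(\cdot,A')$,
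\[
P_{t/2}D(z')\le P_{t/2}U(z')-P_{t/2}U(z'+\eta)+\eta\le M\kappa_{t/2}(\eta)+\eta.
\]
Since $D\ge0$, the Markov property at time $t/2$ yields
\[
\E_z[D(Z_t);\tau>t]\le\PP_z(\tau>t/2)\sup P_{t/2}D\le\frac{2\ell}{t}\big(M\kappa_{t/2}(\eta)+\eta\big).
\]
Combining these bounds with \eqref{lower} and \eqref{upper} and dividing by $\ell$, we obtain
\[
\tfrac12c_\delta s\le\frac2t\big(M\kappa_{t/2}(\eta)+\eta\big)+M\big(\omega(\sqrt t)+r\sqrt t\big).
\]
The point $z$ no longer appears. Letting $\eta\to0$ and then $t\to0$ gives a contradiction. Thus $B=A$.

Finally, any optimal mild equilibrium has the same value as $A$. It is therefore weak by Proposition \ref{char}, and so equals $A$.
\end{proof}

\subsection{Proof of Theorem \ref{Select}}

We work on the scale of the noise. Let $\hat Z=(X,\xi)$, where $\xi$ is the process \eqref{noise} with $\sigma=1$. Its generator is $\hat L=Q+\frac12v^2\partial_\xi^2$. For $a\in[-\infty,\infty]^\X$, define the \emph{front}
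\[
F(a):=\{(x,\xi)\in\X\times\R:\xi\ge a(x)\}.
\]
We say that it goes from $S^-:=\{a=-\infty\}$ to $S^+:=\{a<\infty\}$. By the change of variables $y=c+\sigma\xi$, for any $c\in\R$,
\begin{equation}\label{rescale}
F\big((b^\sigma-c)/\sigma\big)\text{ is the smallest mild equilibrium for $\hat Z$ with payoff }g(x,c+\sigma\xi),
\end{equation}
and it is weak. For a payoff depending on $x$ only, $S\times\R$ is a mild (weak) equilibrium for $\hat Z$ if and only if $S$ is one for $X$.

\begin{lemma}\label{limit}
Let $a_n\to a$ in $[-\infty,\infty]^\X$. Let $h_n$ be uniformly bounded continuous payoffs on $\X\times\R$ that converge locally uniformly to $h$. Then $J^{h_n}(\cdot,F(a_n))\to J^h(\cdot,F(a))$ pointwise. If each $F(a_n)$ is a weak equilibrium for $h_n$, then $F(a)$ is one for $h$.
\end{lemma}

\begin{proof}
Let $\tau_n$ and $\tau$ be the entry times of $F(a_n)$ and $F(a)$. Almost surely, $\xi$ is not at any of the levels $a(x)$ when $X$ jumps. Hence $\sup_{u\le t}(\xi_u-a(X_u))<0$ for $t<\tau$, and $\liminf\tau_n\ge\tau$. If $\tau$ is a jump time, the same observation shows that $\tau_n=\tau$ eventually. If $\tau$ is finite and is not a jump time, then $\xi$ exceeds $a(X_\tau)$ at times arbitrarily soon after $\tau$. In all cases $\tau_n\to\tau$, and $\hat Z_{\tau_n}\to\hat Z_\tau$ on $\{\tau<\infty\}$. So the values converge. Mildness and condition (c) of Proposition \ref{char} pass to bounded pointwise limits.
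\end{proof}

In the limit the equilibrium splits into finitely many fronts, much like the stacked fronts of reaction-diffusion equations \cite{FM}.

\begin{lemma}\label{stack}
Every sequence $\sigma_n\searrow0$ has a subsequence along which $b^{\sigma_n}$ converges to some $b$ with the following structure. There are sets $\emptyset=S_0\subsetneq\dots\subsetneq S_d=\X$, numbers $\theta_1\le\dots\le\theta_d$ and vectors $a_1,\dots,a_d$ such that:

(i) $b=\theta_j$ on $D_j:=S_j\setminus S_{j-1}$, and $f+\theta_j\ge0$ on $S_j$;

(ii) $F(a_j)$ goes from $S_{j-1}$ to $S_j$ and is a weak equilibrium for $\hat Z$ with payoff $g_{\theta_j}$;

(iii) $S_j$ is a weak equilibrium for $X$ with payoff $g_\theta$ for every real $\theta\in[\theta_j,\theta_{j+1}]$, where $\theta_0:=-\infty$ and $\theta_{d+1}:=\infty$.
\end{lemma}

\begin{proof}
Since $-f<b^\sigma\le M-f$, we can choose a subsequence along which $b^{\sigma_n}$ converges and all the quotients $(b^{\sigma_n}(x')-b^{\sigma_n}(x))/\sigma_n$ converge in $[-\infty,\infty]$. Call two states equivalent if their limit is finite. List the classes $D_1,\dots,D_d$ in increasing order of $b^{\sigma_n}$. Pick $x_j\in D_j$, and set
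\[
\theta_j:=b(x_j),\qquad a_j:=\lim_n\big(b^{\sigma_n}-b^{\sigma_n}(x_j)\big)/\sigma_n.
\]
Then (i) holds. Lemma \ref{limit} and \eqref{rescale} with $c=b^{\sigma_n}(x_j)$ give (ii). With $c=\theta$ they give (iii) for $\theta_j<\theta<\theta_{j+1}$. For the endpoints, apply Lemma \ref{limit} to the translates $F(a_j\pm n)$.
\end{proof}

We will reassemble these fronts to build equilibria for \emph{all} small $\sigma$. Fix $\theta\in\R$ and a bounded continuous $\tilde g\ge0$ that is $C^2$ in $y$ near $\theta$, with $\tilde g(\cdot,\theta)=g_\theta$. For $\sigma\ge0$ put
\[
h_\sigma(x,\xi):=\tilde g(x,\theta+\sigma\xi),\qquad\Gamma_\sigma(z,\tau):=\E_z[\delta(\tau)h_\sigma(\hat Z_\tau)]-h_\sigma(z).
\]
Let $\Delta_\sigma:=h_\sigma-h_0$. On bounded sets, both $\Delta_\sigma$ and $\hat L\Delta_\sigma$ are $O(\sigma)$. Let $\rho_N:=\inf\{t:|\xi_t-\xi_0|=N\}$.

\begin{lemma}\label{local}
Let $\gamma>0$. For all large $N$ and every $K<\infty$, there is $\sigma_0>0$ with the following property. If $\sigma\le\sigma_0$, $z\in\X\times[-K,K]$, and the stopping times $\tau,\tau'$ satisfy $\tau\wedge\rho_N=\tau'\wedge\rho_N$ $\PP_z$-a.s., then
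\[
|\Gamma_\sigma(z,\tau)-\Gamma_0(z,\tau')|\le\gamma\,\E_z[1-\delta(\tau')].
\]
\end{lemma}

\begin{proof}
Let $N>1$, $\bar\tau:=\tau\wedge\rho_N$ and $\ell:=\E_z[\bar\tau\wedge\rho_1]$. Below, $C$ depends only on $v$, $\delta$ and $\|\tilde g\|_\infty$. By It\^o's isometry, $\PP_z(\rho_1\le\bar\tau)\le C\ell$, and the mean time for $\xi$ to leave an interval of length $2N$ is at most $CN^2$. The Markov property at $\rho_1$ and at time $1$, together with \eqref{lin}, now gives
\begin{equation}\label{gauge}
\E_z\bar\tau\le CN^2\ell,\qquad\ell\le\E_z[\tau'\wedge1]+C\PP_z(\tau'>1)\le C\E_z[1-\delta(\tau')].
\end{equation}
Let $\eps_N:=\max_x\E_{(x,0)}[\delta(\rho_{N-1})]$, which tends to $0$. Replacing $\tau$ or $\tau'$ by $\bar\tau$ changes $\Gamma_\sigma$ or $\Gamma_0$ by at most
\[
\|\tilde g\|_\infty\E_z[\delta(\rho_N);\bar\tau=\rho_N]\le\|\tilde g\|_\infty\PP_z(\rho_1\le\bar\tau)\,\eps_N\le C\eps_N\ell.
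\]
By Dynkin's formula and \eqref{lin},
\[
|\Gamma_\sigma(z,\bar\tau)-\Gamma_0(z,\bar\tau)|\le\E_z[\bar\tau]\sup_{|\xi|\le K+N}\big(|\hat L\Delta_\sigma|+r|\Delta_\sigma|\big).
\]
In view of \eqref{gauge}, it suffices to take $N$ large and then $\sigma$ small.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Select}}]
Fix a subsequential limit $b$ as in Lemma \ref{stack}. A \emph{copy} of $F(a_j)$ is its image under a translation or a reflection of the $\xi$-axis. Every copy is a weak equilibrium for $g_{\theta_j}$.

\emph{Step 1: a mild equilibrium.} Let $\theta_k<\theta<\theta_{k+1}$ and $\gamma:=\min_j|\theta-\theta_j|$. Take $\tilde g$ as above, and assume that $\tilde g(x,\cdot)$ vanishes near $\theta$ whenever $g_\theta(x)=0$. Choose $N>1$ as in Lemma \ref{local}, larger than every finite $|a_j(x)|$, and let $K:=6N(d+1)$. Define
\[
A^N:=(S_k\times\R)\cup\bigcup_{j>k}\big\{(x,\xi):x\in D_j,\ |\xi|\ge6N(j-k)+a_j(x)\big\}.
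\]
We claim that $A^N$ is mild for $h_\sigma$ when $\sigma$ is small. Take $z=(x,\xi)\notin A^N$, so that $|\xi|\le K$. If $g_\theta(x)=0$, then $h_\sigma(z)=0$ and there is nothing to prove. Suppose $g_\theta(x)>0$. Thresholds belonging to different classes, or lying on different sides of $0$, are more than $4N$ apart. So on $\X\times[\xi-2N,\xi+2N]$ the set $A^N$ coincides with a copy $F$ of some $F(a_j)$ with $j>k$. Lemmas \ref{local} and \ref{shift} give
\[
\Gamma_\sigma(z,\tau_{A^N})\ge\Gamma_0(z,\tau_F)-\gamma\E_z[1-\delta(\tau_F)]\ge(\theta_j-\theta-\gamma)\E_z[1-\delta(\tau_F)]\ge0.
\]

\emph{Step 2: proof of (i).} Step 1 applies with $\tilde g=g$ whenever $\theta$ differs from the finitely many numbers $\theta_j$, $-f(x)$ and $M-f(x)$. By \eqref{rescale}, $F((b^\sigma-\theta)/\sigma)\subset A^N$ for all small $\sigma$. If $b(x)>\theta$, then $(x,0)\notin A^N$, and so $b^\sigma(x)>\theta$. Thus $\liminf_{\sigma\searrow0}b^\sigma\ge b$. This holds for every subsequential limit $b$, so there is only one.

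\emph{Step 3: proof of (ii).} Let $\theta_k<\theta-s<\theta<\theta_{k+1}$, $x\in S_k$ and $\tau:=\tau^\eps_{S_k}$. If $g_\theta(x)=M$, no delay is profitable at $x$. Otherwise $g_\theta(x)=g_{\theta-s}(x)+s$, while $g_\theta\le g_{\theta-s}+s$ everywhere. Hence
\[
g_\theta(x)-\E_x[\delta(\tau)g_\theta(X_\tau)]\ge g_{\theta-s}(x)-\E_x[\delta(\tau)g_{\theta-s}(X_\tau)]+s(1-\delta(\eps)).
\]
By Lemma \ref{stack} (iii), the right side is at least $sr\eps-o(\eps)$, and $S_k$ is mild for $g_\theta$. So $S_k$ is strong.

\emph{Step 4: proof of (iii).} Take $\theta=0$, so that $g_0=f$ and $S_k=\{b<0\}$. The payoff \eqref{g} is itself a perturbation of $f$. By Theorem \ref{Unique} and (i), no set other than $S_k$ can be robust.

Let $\tilde g$ be any perturbation. With $N$ as in Step 1, define the compact set
\[
C^N:=\bigcup_{j\le k}\big\{(x,\xi):x\in D_j,\ |\xi|\le6N(k+1-j)-a_j(x)\big\}.
\]
Take $\sigma$ so small that Step 1 and Lemma \ref{local} apply, and that $|(\hat L-r)\Delta_\sigma|\le r\gamma$ for $|\xi|\le K$. Let $B$ be the smallest mild equilibrium for $h_\sigma$ that contains $C^N$. Then $C^N\subset B\subset A^N$, so $\{x:(x,0)\in B\}=S_k$. It remains to show that $B$ is weak.

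Suppose not, and put $V:=J^{h_\sigma}(\cdot,B)$. By Proposition \ref{char}, some test function $u$ for $B$ has $m:=\sup(u-V)>0$. By Lemma \ref{perron} and compactness, the supremum is attained at a point $z=(x,\xi)\in C^N$. As in Step 1, on $\X\times[\xi-2N,\xi+2N]$ the set $C^N$ coincides with a copy $F$ of some $F(a_j)$, now with $j\le k$. Put $s:=-\theta_j\ge\gamma$ and $U:=J^{g_{\theta_j}}(\cdot,F)$.

Start $\hat Z$ at $z'=(x',\xi')$ with $|\xi'-\xi|\le1$. Then $\tau':=\tau_B\wedge\rho_N\le\tau_F$. By Lemma \ref{local}, the bound $f\le g_{\theta_j}+s$, and Lemma \ref{basic} (i),
\begin{align*}
V(z')-h_\sigma(z')&\le\E_{z'}[\delta(\tau')f(X_{\tau'})]-f(x')+\gamma\E_{z'}[1-\delta(\tau')]\\
&\le U(z')+s-f(x').
\end{align*}
Therefore
\begin{equation}\label{touch}
u-m\le V\le U+s+\Delta_\sigma\qquad\text{on }\X\times[\xi-1,\xi+1].
\end{equation}
Both inequalities are equalities at $z$. Indeed, $z\in F$ implies $x\in S_j$, so $U(z)=f(x)-s$ by Lemma \ref{stack} (i).

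On the strip in \eqref{touch} we have $(\hat L-r)(s+\Delta_\sigma)\le0$. Together with Proposition \ref{char} applied to $F$, this shows that
\[
\E_z[e^{-r\rho}(u-m)(\hat Z_\rho)]\le u(z)-m\qquad\text{for }\rho:=\rho_1\wedge\eps.
\]
Apply Dynkin's formula, divide by $\eps$ and let $\eps\searrow0$. We get $\nu(u-\phi)(z)+rm\le0$. This is impossible, because $(u-\phi)(z)\ge m>0$.
\end{proof}

\subsection{Proof of Theorem \ref{Potential}}

Assume \eqref{weighted} and reversibility. Let $F(a)$ be a front from $S^-$ to $S^+$, let $h:\X\to[0,\infty)$, and put
\[
w_\alpha(x,\xi):=\E_{(x,\xi)}[e^{-\alpha\tau_{F(a)}}h(X_{\tau_{F(a)}})].
\]
By Lemma \ref{limit} for the discount function $e^{-\alpha t}$, this function is continuous in $\xi$ and tends to $w_\alpha^{S^\pm}$ as $\xi\to\pm\infty$. It equals $h(x)$ for $\xi\ge a(x)$. Conditioning on the first jump of $X$ and using the Feynman--Kac formula, we find
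\begin{equation}\label{ode}
\tfrac12v(x)^2w_\alpha''(x,\xi)=(\alpha w_\alpha-Qw_\alpha)(x,\xi),\qquad\xi<a(x),
\end{equation}
where primes denote derivatives in $\xi$. Since $w_\alpha$ is bounded, $w_\alpha''$ and hence $w_\alpha'$ are bounded there by $C(1+\alpha)$. Moreover $w'_\alpha\to0$ as $\xi\to\pm\infty$. For $x\in S^+\setminus S^-$, define the slopes
\[
s_\alpha(x):=-w'_\alpha(x,a(x)-),\qquad\bar s(x):=\int s_\alpha(x)\mu(d\alpha).
\]
By dominated convergence,
\begin{equation}\label{slope}
J^h((x,a(x)-\eta),F(a))=h(x)+\bar s(x)\eta+o(\eta),\qquad\eta\searrow0.
\end{equation}

\begin{lemma}\label{energy}
(i) For every $\alpha>0$,
\[
\cE_\alpha(w_\alpha^{S^+})-\cE_\alpha(w_\alpha^{S^-})=\frac12\sum_{x\in S^+\setminus S^-}\pi_xv(x)^2s_\alpha(x)^2.
\]

(ii) If $F(a)$ is a mild equilibrium for $h$, then $\bar s\ge0$. If it is weak, then $\bar s=0$.
\end{lemma}

\begin{proof}
(i) Consider
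\[
H(\xi):=\cE_\alpha(w_\alpha(\cdot,\xi))-\frac12\sum_x\pi_xv(x)^2w'_\alpha(x,\xi)^2.
\]
Away from the levels $a(x)$, the symmetry of $\cE_\alpha$ gives
\[
H'=2\sum_x\pi_xw_\alpha'\big(\alpha w_\alpha-Qw_\alpha-\tfrac12v^2w_\alpha''\big)=0,
\]
since at each state either $w_\alpha'=0$ or \eqref{ode} holds. As $\xi$ crosses $a(x)$, the state $x$ contributes a jump of $\frac12\pi_xv(x)^2s_\alpha(x)^2$ to $H$. Finally, $H(\pm\infty)=\cE_\alpha(w_\alpha^{S^\pm})$.

(ii) The first claim follows from \eqref{slope}. The second is a smooth-fit property, as in \cite{BWZ}. Let $V:=J^h(\cdot,F(a))\ge h$ and $z:=(x,a(x))$. If $\bar s(x)>0$, then for some $c>0$ and all small $\eps$,
\[
P_\eps V(z)\ge\E_x[h(X_\eps)]+e^{q_{xx}\eps}\,\E\big[(V-h)(x,a(x)+v(x)W_\eps)\big]\ge h(x)+c\sqrt\eps.
\]
This contradicts Proposition \ref{char} (c).
\end{proof}

When there are two discount rates, smooth fit makes the squared slopes cancel in the potential.

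\begin{lemma}\label{front}
Assume \eqref{pseudo}. If $F(a)$ is a weak equilibrium for $h$, then $\Phi^h(S^-)=\Phi^h(S^+)$.

Suppose instead that $F(a)$ is mild for $h$, and that $S^+$ is contained in a weak equilibrium $T$ of the chain with payoff $h$. Then $\Phi^h(S^-)\le\Phi^h(S^+)$, with strict inequality if $\bar s(x)>0$ for some $x$.
\end{lemma}

\begin{proof}
Here $\bar s=ps_\alpha+(1-p)s_\beta$, so Lemma \ref{energy} (i) gives
\[
\Phi^h(S^+)-\Phi^h(S^-)=\frac12\sum_{x\in S^+\setminus S^-}\pi_xv(x)^2\,\bar s(x)\big(\bar s(x)-2(1-p)s_\beta(x)\big).
\]
By Lemma \ref{energy} (ii), it remains to show that $s_\beta\le0$ in the second case. We have $J^h(\cdot,T)\ge h$, the process $e^{-rt}J^h(X_t,T)$ is a supermartingale, and $\beta>r$. Hence $w_\beta(x,\xi)\le J^h(x,T)=h(x)$ for $x\in T$, which gives $s_\beta(x)\le0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Potential}}]
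We use the notation of Lemma \ref{stack}.

(i) Write $\Phi_\theta:=\Phi^{g_\theta}$. Choose $k$ with $\theta_k\le0\le\theta_{k+1}$, so that $S_k$ is a weak equilibrium for $f$. Let $R$ be any weak equilibrium for $f$. We show that
\begin{equation}\label{chain}
\Phi_0(R)\ge\Phi_0(R\cap S_k)\ge\Phi_0(S_k).
\end{equation}
Note that $F_j:=F(a_j)\cap(R\times\R)$ is a front from $R\cap S_{j-1}$ to $R\cap S_j$.

\emph{Step 1: the first inequality.} Let $j>k$. By Lemma \ref{shift}, $F(a_j)$ is mild for $f$, and by Lemma \ref{basic} (ii) so is $F_j$. Lemma \ref{front} with $T=R$ gives $\Phi_0(R\cap S_{j-1})\le\Phi_0(R\cap S_j)$. Summing over $j>k$ proves the first inequality.

It is strict if $\theta_{k+1}>0$ and $R\not\subset S_k$. To see this, take $x\in R\cap D_j$ with $j>k$, and let $z:=(x,a_j(x)-\eta)$. By Lemmas \ref{basic} (i) and \ref{shift},
\[
J^f(z,F_j)-f(x)\ge\theta_j\E_z[1-\delta(\tau_{F(a_j)})]\ge\theta_j(1-\delta(1))e^{q_{xx}}\,\PP\Big(\max_{t\le1}v(x)W_t<\eta\Big).
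\]
For small $\eta$ the right side is at least a positive multiple of $\eta$. So $\bar s(x)>0$ for the front $F_j$.

\emph{Step 2: the second inequality.} Let
\[
\chi_j(\theta):=\Phi_\theta(R\cap S_j)-\Phi_\theta(S_j),
\]
so that $\chi_0=0$. By Lemma \ref{shift}, $R$ is mild for $g_\theta$ whenever $\theta\le0$. Let $1\le j\le k$. Then $F_j$ is mild for $g_{\theta_j}$. Apply the first part of Lemma \ref{front} to $F(a_j)$, and the second part to $F_j$ with $T=S_j$. This gives
\begin{equation}\label{jump}
\chi_j(\theta_j)\ge\chi_{j-1}(\theta_j).
\end{equation}

Next we show that $\chi_j$ is nondecreasing on $[\theta_j,\theta_{j+1}\wedge0]$. On this interval $g_\theta=f+\theta$ on $S_j$. For $S\subset S_j$, we have $\partial_\theta w_\alpha^S=1$ on $S$, and $(\alpha-Q)w^S_\alpha=0$ off $S$. Hence
\[
\partial_\theta\cE_\alpha(w_\alpha^S)=2\cE_\alpha(1,w_\alpha^S)=2\alpha\sum_x\pi_xw^S_\alpha(x).
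\]
With $R_j:=R\cap S_j$, it follows that
\[
\chi_j'=2p^2\alpha\sum_x\pi_x\big(w_\alpha^{R_j}-w_\alpha^{S_j}\big)(x)+2(1-p)^2\beta\sum_x\pi_x\big(w_\beta^{S_j}-w_\beta^{R_j}\big)(x).
\]
Since $R_j$ is mild and $e^{-\alpha t}\ge\delta(t)$, we have $w_\alpha^{R_j}\ge g_\theta$. Since $S_j$ is weak, the supermartingale argument of Lemma \ref{front} gives $w_\beta^{R_j}\le g_\theta$ on $S_j$. By the strong Markov property at $\tau_{S_j}$, we get $w_\alpha^{R_j}\ge w_\alpha^{S_j}$ and $w_\beta^{R_j}\le w_\beta^{S_j}$. So $\chi_j'\ge0$. Together with \eqref{jump}, this yields $\chi_k(0)\ge0$, which is the second inequality.

It is strict if $\theta_k<0$ and $S_k\not\subset R$. Indeed, take $x\in S_k\setminus R$ and $\theta\in(\theta_k,0)$. Then $J^{g_\theta}(x,R_k)\ge g_\theta(x)>0$. As $e^{-\alpha t}>\delta(t)$ for $t>0$, we get $w_\alpha^{R_k}(x)>g_\theta(x)=w_\alpha^{S_k}(x)$. Thus $\chi_k'(\theta)>0$.

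\emph{Step 3: conclusion.} If $0\notin b(\X)$, then $\theta_k<0<\theta_{k+1}$, and one of the inequalities in \eqref{chain} is strict unless $R=S_k$. So $S_k$ is the unique minimizer, and it is the unique robust equilibrium by Theorem \ref{Select}. If $\theta_j=0$ for some $j$, then \eqref{chain} holds for both $k=j-1$ and $k=j$, so there are at least two minimizers. Neither $\Phi^f$ nor the set of weak equilibria of the chain involves $v$, and (i) follows.

(ii) For some $j$ we have $D_j=\{x\}$ and $S_{j-1}=S$. Put $e_\alpha:=w_\alpha^S(x)-h(x)$ and
\[
\varphi(x'):=\Lambda_\alpha^{-1}\,\E_{x'}\int_0^{\tau_S}e^{-\alpha t}\mathbf 1_{\{X_t=x\}}dt.
\]
Then $\varphi=0$ on $S$, $\varphi(x)=1$, and $(\alpha-Q)\varphi=\Lambda_\alpha^{-1}\mathbf 1_{\{x\}}$ off $S$. It follows that
\[
w_\alpha^{S\cup\{x\}}=w_\alpha^S-e_\alpha\varphi,\qquad\cE_\alpha(\varphi,w_\alpha^S)=0,\qquad\cE_\alpha(\varphi)=\pi_x/\Lambda_\alpha.
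\]
Lemma \ref{energy} (i) for $F(a_j)$ now reads $\frac12v(x)^2s_\alpha(x)^2=e_\alpha^2/\Lambda_\alpha$. The strong Markov property at $\tau:=\tau_{F(a_j)}\le\tau_S$ gives
\[
w_\alpha(x,\xi)-h(x)=e_\alpha\big(1-\E_{(x,\xi)}[e^{-\alpha\tau};X_\tau=x]\big),
\]
so $s_\alpha(x)$ has the sign of $e_\alpha$. Thus $s_\alpha(x)=\sqrt2\,e_\alpha/(v(x)\sqrt{\Lambda_\alpha})$, and \eqref{half} is the identity $\bar s(x)=0$ of Lemma \ref{energy} (ii).
\end{proof}

\section{The Two-State Model: Robust $\ne$ Optimal Mild}

We return to the example of \cite[Section 4]{BZZ}. Let $\X=\{1,2\}$, with $q_{12}>0$ and $q_{21}=\lambda>0$. This chain is reversible. Let $0<f(2)<f(1)<M$ and $\varrho:=f(2)/f(1)$. Take $\delta$ as in \eqref{weighted}, with $\mu$ not a point mass, and define
\[
c_\gamma:=\frac{\lambda\int(\lambda+\alpha)^{\gamma-1}\mu(d\alpha)}{\int(\lambda+\alpha)^\gamma\mu(d\alpha)},\qquad0\le\gamma\le1.
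\]
This is the mean of the decreasing function $\alpha\mapsto\lambda/(\lambda+\alpha)$ under the law proportional to $(\lambda+\alpha)^\gamma\mu(d\alpha)$. It is therefore strictly decreasing in $\gamma$, and
\[
\frac{\lambda}{\lambda-\delta'(0)}=c_1<c_{1/2}<c_0=\int_0^\infty\delta(t)\lambda e^{-\lambda t}dt.
\]
By \cite[Section 4]{BZZ}, if $c_1<\varrho<c_0$, then both $\{1\}$ and $\{1,2\}$ are strong equilibria, and only $\{1\}$ is optimal.

Let us find the robust equilibrium. For $\theta>-f(1)$, the payoff $g_\theta$ has a positive maximum at state $1$, so every mild equilibrium contains that state. By Theorem \ref{Select} (ii), $b(1)=-f(1)<-f(2)\le b(2)$. We may thus apply \eqref{half} with $x=2$ and $S=\{1\}$. Here $\Lambda_\alpha=1/(\lambda+\alpha)$ and $w_\alpha^S(2)=g_\theta(1)\lambda/(\lambda+\alpha)$, so
\[
g_\theta(2)/g_\theta(1)=c_{1/2}\qquad\text{at }\theta=b(2).
\]
The ratio on the left is strictly increasing on $[-f(2),M-f(2)]$ and equals $\varrho$ at $\theta=0$. Theorem \ref{Select} (iii) gives the following, for every volatility $v$.

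(i) If $\varrho<c_{1/2}$, the unique robust equilibrium is $\{1\}$, which is optimal.

(ii) If $\varrho>c_{1/2}$, the unique robust equilibrium is $\{1,2\}$. For $c_{1/2}<\varrho<c_0$, it is not optimal.

So each of the two strong equilibria is selected on an open part of the range where they coexist.

Finally, take $\delta(t)=1/(1+t)$, that is, $\mu(d\alpha)=e^{-\alpha}d\alpha$. As $\lambda\searrow0$,
\[
c_1\sim\lambda,\qquad c_{1/2}\sim2\lambda,\qquad c_0\sim\lambda\log(1/\lambda).
\]
Choose $\varrho=3\lambda$ with $\lambda$ small. Without noise, the optimal mild equilibrium has value $c_0f(1)$ at state $2$. With the payoff \eqref{g} and any sufficiently small $\sigma>0$, every mild equilibrium contains $(2,0)$, and so has value $3\lambda f(1)$ there. The ratio of the two values is asymptotic to $\frac13\log(1/\lambda)$, which is unbounded.

\end{document}
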